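# Derivative Rules for All Finitary ωPAP Primitives in Higher-Order, Recursive Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

Automatic differentiation (AD) needs a derivative rule for every primitive. Lew, Huot and Mansinghka proved forward-mode AD correct for higher-order, recursive programs over piecewise-analytic (ωPAP) primitives, assuming that correct rules are supplied. Such rules are known to exist for first-order primitives. We remove the assumption, at every type, for *finitary* ωPAP primitives: those whose results depend, hereditarily, on finitely many calls to their arguments. Each has an ωPAP rule, depending on that primitive alone, that makes the unchanged AD macro correct in the following sense. The domain of every program of first-order type splits into countably many analytic manifolds, and AD halts with the true derivative on all their tangent vectors. In particular, AD is correct in every direction at almost every point of the domain. We characterize the rules with this property and give two counterexamples that limit any extension. For the parallel conditional, no correct rule lets the derivative halt whenever the program does. For a certain non-finitary ωPAP primitive, every ωPAP rule fails almost everywhere on some program.

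## 1 Introduction

An AD system consists of a library of derivative rules for primitives and a program transformation that combines them. For a primitive from reals to reals, calculus supplies the rule. For a primitive that takes functions as arguments, it is not clear that a rule exists. The rule can learn about its arguments only by calling them, and they may be discontinuous or fail to halt.

Lew, Huot and Mansinghka [10] allow primitives of every type. Their main theorem says that programs denote ωPAP functions, and that AD halts on the same inputs as the program and computes an intensional derivative. Its hypothesis is that every primitive already has a correct dual-number translation. This paper answers three questions about that hypothesis.

- **Does a higher-order ωPAP primitive have a rule that makes AD correct?** Yes, at every type, if it is finitary (Theorems 4 and 5). AD then halts with the right answer along each stratum of a countable stratification of the program's domain, and hence in all directions almost everywhere on it. Finitary primitives include all first-order PAP functions, the parallel conditional, existential quantification over the reals, and everything definable from them.

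- **How must such a rule behave?** Whenever a finite piece of the primitive's input–output behavior moves along a stratum, the rule must contain that piece together with its velocity. For finitary primitives this condition is necessary and sufficient for correctness in all programs (Theorem 5 and Proposition 7).

- **Can we ask for more?** We cannot require the derivative to halt in *all* directions at *all* points of the domain, because this fails for the parallel conditional (Proposition 8). So our theorem covers primitives to which the theorem of [10] cannot apply, whatever rule is chosen. We also cannot drop the word "finitary" (Proposition 9).

Section 2 recalls the setting and explains the difficulty. Section 3 states the results, and Section 4 applies them to probabilistic programs. The main proofs are in the appendix. The construction is semantic, and we make no claim about the cost of evaluating the rules.

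**Related work.** Lee et al. [9] introduced PAP functions and showed that each has an intensional derivative. Mazza and Pagani [13] proved AD almost everywhere correct for PCF with first-order primitives. The closest works are [10] and its successor by Huot et al. [7]; see also [12]. Table 1 compares them with ours. Rules for particular higher-order operations, such as array combinators and integration, appear in other semantic settings [4, 16, 17].

We borrow several ideas. Finite tables are the step functions of Scott's domain theory, as used by Plotkin [14]. Our logical relations follow the method of [8]. Treating reals as atoms that can be renamed is in the spirit of nominal domain theory [11]. Correctness along strata is familiar from nonsmooth optimization [1, 2]. The new step is to show that, at any type, the tangent vectors of a suitable stratification are mutually consistent pieces of information.

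| Framework | Recursion | Primitives | Rules | Derivative halts on |
|---|---|---|---|---|
| Lee et al. [9] | no | first-order PAP | exist | all inputs |
| Lew et al. [10] | yes | ωPAP, any type | assumed | the program's domain |
| Huot et al. [7] | yes | first-order PAP | exist | the program's domain |
| This paper | yes | finitary ωPAP, any type | constructed | tangents to strata of the domain |

*Table 1. For first-order primitives with their usual rules, we also retain halting on the whole domain. Our correctness theorem does not cover non-finitary primitives with hand-supplied rules, which [10] allows.*

## 2 Background: ωPAP functions and dual numbers

### 2.1 The language and its semantics

We use the call-by-value language of [10], with products as syntax:

$$\tau ::= \mathbb R\mid 1\mid\tau\times\tau\mid\tau\to\tau,$$
$$e ::= x\mid c\mid *\mid(e,e)\mid\pi_i e\mid e\,e\mid\lambda x.e\mid \mathtt{if}\,(e>0)\,e\,e\mid\mu f.\lambda x.e .$$

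Constants $c$ may have any type.

An *analytic set* is a subset of an open set in $\mathbb R^n$ cut out by finitely many analytic inequalities. A countable union of these is *c-analytic*. A function is *PAP* if its domain has a countable partition into analytic sets $A_i$ on which it agrees with analytic functions $f_i$ defined near $A_i$. The function equal to $Df_i$ on each $A_i$ is an *intensional derivative*.

The ωPAP model [7, 10] assigns to each type an ω-cpo $W_\tau$ and a class of *plots* $U\to W_\tau$ with c-analytic domains.

- $W_{\mathbb R}$ is $\mathbb R$, discretely ordered, and its plots are the PAP functions. Products are componentwise.
- A *partial plot* is a map $U\to(W_\tau)_\bot$ that is defined on a c-analytic set and is a plot there.
- $W_{\sigma\to\tau}$ consists of the ω-continuous maps $W_\sigma\to(W_\tau)_\bot$ that send plots to partial plots. Order and suprema of chains are pointwise.
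- A map $\phi:U\to W_{\sigma\to\tau}$ is a plot if $w\mapsto\phi(h(w))(\psi(w))$ is a partial plot for every PAP $h:V\to U$ and plot $\psi:V\to W_\sigma$.

We use one result from [7, 10]: under the standard call-by-value semantics, every term denotes an ω-continuous function of its environment that sends plots to partial plots. When $y$ is a value, writing $y\le f(x)$ includes the assertion $f(x)\ne\bot$.

The forward-mode macro $\mathcal D$ replaces $\mathbb R$ by $\mathbb R\times\mathbb R$ in types. The two components are the *primal* and the *tangent*. On terms, $\mathcal D$ makes each conditional test the primal of its guard, replaces each constant $c\in W_\tau$ by a chosen *rule* in $W_{\mathcal D\tau}$, and commutes with everything else. We write elements of $(\mathbb R\times\mathbb R)^n$ as pairs $(x,v)$ of vectors.

### 2.2 Stratifications

*Definable* means definable with parameters in the o-minimal structure $\mathbb R_{\rm an}$. We use these standard facts [3, 5, 6].

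- **(O1)** Definable sets are closed under Boolean operations, products and projections. They include the semialgebraic sets and the graphs of analytic functions restricted to compact boxes in their domains.
- **(O2)** Given finitely many definable subsets of, and definable maps on, a definable set $X$, there is a finite partition of $X$ into *cells*, which are connected definable analytic submanifolds. Each cell is contained in or disjoint from each subset, and each map is analytic on each cell.
- **(O3)** A definable relation has a definable choice function on its domain.
- **(O4)** The finite members of a definable family of sets have bounded cardinality.

A *stratification* is a countable partition into connected definable analytic submanifolds. No frontier condition is imposed. We write $TM$ for the tangent bundle of $M$, which is definable when $M$ is.

**Lemma 1.**

(a) A set is c-analytic iff it is a countable union of definable sets. A function is PAP iff its graph is c-analytic.

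(b) A c-analytic relation has a PAP choice function on its domain.

(c) Given finitely many PAP maps from $U$ to stratified sets, $U$ has a stratification such that each map is analytic on each stratum and sends it into a single stratum.

By (a), c-analytic sets are closed under countable unions, finite intersections, products and projections.

### 2.3 Challenges: overlapping clauses

Consider a primitive that takes a real $p$ and two thunks $f,g$, and is given by two clauses:

- if $f(*)=q$ and $q^3=p$, return $q$;
- if $g(*)$ halts and $p=0$, return $0$.

The clauses agree where both apply, but their derivatives do not. At $p=q=0$, the velocities $\dot p=0$, $\dot q=1$ satisfy both linearized constraints. The first clause returns tangent $1$ and the second returns $0$. A rule cannot prefer one clause, since it cannot detect that the other thunk diverges.

Here the repair is to make the origin a separate stratum of the first clause. In general there are countably many clauses, and repairing every conflict in this way could remove a dense set from one of them. At higher types, whether two clauses overlap also depends on the overlaps between their arguments. We need finitely many cuts in each clause that resolve all its conflicts at once.

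## 3 Derivative rules at all types

### 3.1 Finite tables

**Definition.** A *pre-table* of type $\mathbb R$ is a real number, called an *atom*. At type $1$ it is $*$, and at a product type it is a pair of pre-tables. At $\sigma\to\tau$ it is a finite list $[a_1\mapsto b_1,\dots,a_n\mapsto b_n]$ of pairs of pre-tables.

*Compatibility* $\sim$ is equality at $\mathbb R$ and $1$, and is componentwise at products. Two lists are compatible if $a\sim a'$ implies $b\sim b'$ for all entries $a\mapsto b$ of the first and $a'\mapsto b'$ of the second. A *table* is a pre-table in which every list is compatible with itself. A *clique* is a nonempty set of pairwise compatible tables.

Erasing the atoms of a table $k$ gives its *shape*. Given the shape, we identify $k$ with its vector of atoms $(k_1,\dots,k_N)$. Its *equality pattern* records which atoms are equal. By induction on types:

> Whether $k\sim k'$ depends only on the two shapes and on the equality pattern of the concatenated vector $(k,k')$.

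So the set $C_\tau$ of tables is a countable disjoint union of semialgebraic sets, one per shape. We apply the notions of Section 2 shape by shape. Strata of sets of tables are always taken to have constant shape and equality pattern, which can be arranged by refinement.

**Definition.** A clique $E$ denotes a value $\langle E\rangle$, and we write $\langle k\rangle$ for $\langle\{k\}\rangle$. At $\mathbb R$ and $1$ this value is the unique member of $E$. At products it is $(\langle\pi_1E\rangle,\langle\pi_2E\rangle)$. At function types, put

$$E\cdot x=\{b : a\mapsto b\text{ is an entry of a member of }E\text{ and }\langle a\rangle\le x\}.$$

Then $\langle E\rangle(x)=\langle E\cdot x\rangle$, or $\bot$ if $E\cdot x$ is empty. Finally, let $K(x)=\{k:\langle k\rangle\le x\}$.

We use these definitions both in $W$ and in the ordinary Scott model $S$. There $S_{\mathbb R}=\mathbb R$ is discrete, and $S_{\sigma\to\tau}$ consists of all maps $S_\sigma\to(S_\tau)_\bot$ that preserve directed suprema. In $W$ we only use c-analytic cliques.

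**Lemma 2.** At every type:

(a) In both models, $\langle E\rangle$ is well defined and is the least upper bound of the $\langle k\rangle$, $k\in E$.

(b) In both models, $K(x)$ is a clique.

(c) Each $\langle k\rangle$ is compact, for ω-chains in $W$ and for directed sets in $S$.

(d) In $W$, the set $\{(u,k):\langle k\rangle\le\phi(u)\}$ is c-analytic for every plot $\phi$. If $E\subseteq U\times C_\tau$ is c-analytic and every fibre $E_u$ is a clique, then $u\mapsto\langle E_u\rangle$ is a plot.

(e) In $S$, each $x$ is the directed supremum of the $\langle k\rangle$, $k\in K(x)$.

Moreover, at function types in both models,

$$\langle k\rangle\le f\iff\langle b\rangle\le f\langle a\rangle\ \text{ for every entry }a\mapsto b\text{ of }k.\tag{1}$$

In particular, in $W$ the set $K(x)$ is c-analytic and $k\mapsto\langle k\rangle$ is a plot.

### 3.2 Finitary primitives

Besides $W$ and $S$ we have a third interpretation $W^{\mathcal D}$, which reads each type and term through $\mathcal D$. Its atoms are dual numbers. A table of type $\tau$ with such atoms is the same as an ordinary table of type $\mathcal D\tau$, so Lemma 2 applies to it.

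**Definition.** Let $X,Y$ be among $W,S,W^{\mathcal D}$. Let $\rho$ be a relation between their atoms that only relates atoms with the same primal, a real being its own primal. Define $\prec_\rho$ between $X_\tau$ and $Y_\tau$ to be $\rho$ at $\mathbb R$, trivial at $1$, and componentwise at products. For possibly undefined results, $x\prec_\rho y$ means that $x=\bot$, or that both are defined and related. At function types,

$$f\prec_\rho g\iff f(x)\prec_\rho g(y)\ \text{ whenever }x\prec_\rho y.$$

We omit $\rho$ when it is the identity of $\mathbb R$.

**Lemma 3.**

(a) If $x'\le x\prec_\rho y\le y'$, then $x'\prec_\rho y'$.

(b) A term without constants sends related environments to related results.

(c) Suppose $\rho$ is a function, injective on the atoms of each member of a clique $E$. Then $\langle E\rangle\prec_\rho y$ iff $\langle\rho k\rangle\le y$ for all $k\in E$. Here $\rho k$ is obtained by applying $\rho$ to each atom.

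**Definition.** A value $c\in W_\tau$ is *finitary* if $c\prec s\prec c$ for some $s\in S_\tau$.

Thus a finitary value has a counterpart in the Scott model, where each finite piece of output depends on a finite piece of input. By Lemma 3(c), $\langle E\rangle$ is finitary for every c-analytic clique $E$. This gives the following examples.

- Real literals and all partial PAP functions $\mathbb R^n\rightharpoonup\mathbb R^m$.
- Every $c\in W_{\sigma\to\mathbb R^m}$ such that each result $c(x)$ is already obtained on some table below $x$. In this case $c=\langle K(c)\rangle$.
- The quantifier $\exists:(\mathbb R\to1)\to1$, which halts iff its argument halts somewhere.
- The parallel conditional $\mathtt{pif}:(1\to\mathbb R)^3\to\mathbb R$. On $(b,x,y)$ it returns $x(*)$ if $b(*)>0$, and $y(*)$ if $b(*)\le0$. If $x(*)$ and $y(*)$ halt and agree, it returns their common value even when $b(*)$ diverges.
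- A third-order operator that recovers $r$ from $\lambda g.\,g\,r$. Its clique consists of the tables $[A_r\mapsto r]$ for $r\in\mathbb R$, where $A_r=[[r\mapsto0]\mapsto0,\ [r\mapsto1]\mapsto1]$.

### 3.3 Automatic differentiation

Let $M$ be a stratum of tables and $(k,v)\in TM$. We read $(k,v)$ as a table with dual atoms $(k_j,v_j)$. If $k_i=k_j$, this equation holds throughout $M$, so $v_i=v_j$. Hence $(k,v)$ has the same equality pattern as $k$, and is indeed a table.

**Definition.** A value $d\in W_{\mathcal D\tau}$ is a *tangent rule* for $c\in W_\tau$ if $K(c)$ has a stratification such that

$$\langle(k,v)\rangle\le d\quad\text{for every stratum }M\text{ and every }(k,v)\in TM.$$

It is *faithful* if $d\prec_\pi c$, where $\pi(r,v)=r$. It is *total* if $c\prec_\rho d$, where $\rho$ relates $r$ to $(r,v)$ for all $v$.

The usual first-order rules have all three properties. For a literal $r$ the rule is $(r,0)$. For a partial PAP function with pieces $(A_i,f_i)$ it is $d(x,v)=(f_i(x),Df_i(x)v)$ on $A_i$, which is clearly faithful and total. To see that it is a tangent rule, stratify $K(c)$ so that the argument of each entry $x\mapsto y$ stays in one $A_i$. Tangent vectors then satisfy $\dot y=Df_i(x)\dot x$, and (1) applies.

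The next two theorems are our main result.

**Theorem 4 (existence).** At every type, every $c\in W_\tau$ has a tangent rule that is faithful and finitary.

**Theorem 5 (correctness).** Let $e$ be a closed term of any type with $[\![e]\!]\ne\bot$. Suppose its constants are finitary and are translated by tangent rules. Then $[\![e]\!]$ is finitary, and $[\![\mathcal De]\!]$ is a tangent rule for $[\![e]\!]$. If the rules of the constants are all faithful, or all total, then so is $[\![\mathcal De]\!]$.

At first-order types this becomes a statement about ordinary derivatives.

**Corollary 6.** In Theorem 5, let $e:\mathbb R^n\to\mathbb R^m$, $f=[\![e]\!]$ and $f_{\mathcal D}=[\![\mathcal De]\!]$.

(a) The domain of $f$ has a stratification such that $f$ is analytic on each stratum $N$, and
$$f_{\mathcal D}(x,v)=\big(f(x),\,D(f|_N)(x)v\big)\quad\text{for all }(x,v)\in TN.$$
In particular, $f_{\mathcal D}(x,v)=(f(x),Df(x)v)$ for all $v$, at every $x\in\operatorname{dom}f$ outside a countable union of manifolds of dimension less than $n$.

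(b) More generally, let $\gamma:U\to\operatorname{dom}f$ be PAP. Then $U$ has a stratification such that $\gamma$ and $f\circ\gamma$ are analytic on each stratum $N$, and for all $(u,w)\in TN$,
$$f_{\mathcal D}\big(\gamma(u),D(\gamma|_N)(u)w\big)=\big(f(\gamma(u)),\,D(f\circ\gamma|_N)(u)w\big).$$

(c) If the rules are faithful, then $f_{\mathcal D}(x,v)=(y,w)$ implies $f(x)=y$. If they are total, then $f_{\mathcal D}(x,v)$ halts for all $x\in\operatorname{dom}f$ and all $v$.

Given any intensional derivative $g$ of $f$, we can refine the strata in (a) so that each lies in one piece of $g$. The computed tangent is then $g(x)v$ on every $TN$.

### 3.4 Sharpness

First, the definition of a tangent rule is forced by the conclusion.

**Proposition 7.** Let $c\in W_\tau$ be translated by $d\in W_{\mathcal D\tau}$. Suppose Corollary 6(a) holds for every program of first-order type built from $c$ and from finitary constants with faithful tangent rules. Then $d$ is a tangent rule for $c$.

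Second, totality cannot be added to Theorem 4.

**Proposition 8.** Translate $\mathtt{pif}$ by any ωPAP value. Suppose that for every program $e$ of first-order type built from $\mathtt{pif}$ and literals, $\mathcal De$ halts on every $(x,v)$ such that $e$ halts on $x$. Then one such program denotes the identity of $\mathbb R$, yet its computed tangent does not depend on $v$. At every $x$, that tangent is wrong for all but at most one $v$.

Third, the correctness theorem does not extend to all ωPAP primitives.

**Proposition 9.** There is an ωPAP primitive $F:(\mathbb R\to\mathbb R)^2\times\mathbb R^2\to\mathbb R$ with the following property. For every ωPAP translation of $F$, there is a program $e:\mathbb R\to\mathbb R^2$ such that:

- its constants are $F$ and one entire function, which has its usual rule;
- it denotes an analytic function on $(0,1)$;
- $\mathcal De$ diverges or is wrong at $(u,1)$ for all but countably many $u\in(0,1)$.

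## 4 Applications to probabilistic programming

A probabilistic program may put all its mass on a null set, where an almost-everywhere guarantee says nothing. We therefore check that the possible divergence of our rules is harmless in the calculations these programs need. Let $e$ and $f$ be as in Corollary 6.

**Derivatives along samplers.** Let $\gamma$ be a PAP sampler with values in $\operatorname{dom}f$, whose seed $u\in\mathbb R^l$ has a Lebesgue density. Almost surely, $u$ lies in an open stratum of Corollary 6(b). There AD halts on every tangent that the sampler can produce, and returns the true derivative of $f\circ\gamma$. The law of $\gamma(u)$ may be singular.

**Change of variables.** The next result extends the soundness argument of [10] for density corrections [15] to programs with finitary higher-order primitives.

**Corollary 10.** Let $X$ have density $p$ with respect to Hausdorff measure $\mathcal H^r$ on an $r$-dimensional analytic submanifold $M\subseteq\operatorname{dom}f$, and let $f$ be injective on $M$. For $\mathcal H^r$-almost every $x\in M$, AD halts on each vector of an orthonormal basis of $T_xM$. Its output tangents $w_1,\dots,w_r$ satisfy $J(x):=\det(w_i\cdot w_j)^{1/2}>0$, and $f(X)$ has $\mathcal H^r$-density $p(x)/J(x)$ at $f(x)$.

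*Proof.* Apply Corollary 6(b) to the inclusion of $M$. Strata of dimension less than $r$ are null. Every other stratum is open in $M$, and on it $f$ is analytic with Jacobian $J$. Injectivity and the rank theorem give $J>0$ somewhere on the stratum. Since $J^2$ is analytic, $J>0$ almost everywhere on it. The area formula gives the density. ∎

**Future work.** The entire function in Proposition 9 depends on the proposed rule. It remains open whether a non-finitary primitive always has a rule tailored to one fixed countable library. We also do not characterize the finitary primitives that have total tangent rules, and we do not treat the expectation operator.

## References

1. J. Bolte, A. Daniilidis, A. Lewis, M. Shiota. Clarke subgradients of stratifiable functions. *SIAM J. Optim.* 18, 2007.
2. J. Bolte, E. Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient method and deep learning. arXiv:1909.10300.
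3. J. Denef, L. van den Dries. p-adic and real subanalytic sets. *Ann. of Math.* 128, 1988.
4. P. Di Gianantonio, A. Edalat, R. Gutin. A language for evaluating derivatives of functionals using automatic differentiation. arXiv:2210.06095.
5. L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
6. L. van den Dries, C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.* 84, 1996.
7. M. Huot, A. K. Lew, V. K. Mansinghka, S. Staton. ωPAP spaces: reasoning denotationally about higher-order, recursive probabilistic and differentiable programs. LICS 2023. arXiv:2302.10636.
8. M. Huot, S. Staton, M. Vákár. Correctness of automatic differentiation via diffeologies and categorical gluing. FoSSaCS 2020.
9. W. Lee, H. Yu, X. Rival, H. Yang. On correctness of automatic differentiation for non-differentiable functions. NeurIPS 2020.
10. A. K. Lew, M. Huot, V. K. Mansinghka. Towards denotational semantics of AD for higher-order, recursive, probabilistic languages. arXiv:2111.15456.
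11. S. Lösch, A. M. Pitts. Full abstraction for nominal Scott domains. POPL 2013.
12. F. Lucatelli Nunes, M. Vákár. Automatic differentiation for ML-family languages: correctness via logical relations. arXiv:2210.07724.
13. D. Mazza, M. Pagani. Automatic differentiation in PCF. POPL 2021.
14. G. D. Plotkin. LCF considered as a programming language. *Theoret. Comput. Sci.* 5, 1977.
15. A. Radul, B. Alexeev. The base measure problem and its solution. AISTATS 2021.
16. B. Sherman, J. Michel, M. Carbin. $\lambda_S$: computable semantics for differentiable programming with higher-order functions and datatypes. POPL 2021.
17. M. Vákár, T. Smeding. CHAD: combinatory homomorphic automatic differentiation. arXiv:2103.15776.

## A Appendix

### A.1 Proof of Lemma 1

(a) An open set is a countable union of compact boxes. By (O1), analytic sets and graphs of PAP functions are therefore countable unions of definable sets.

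Conversely, let the graph of $f$ be a countable union of definable sets. Make their domains disjoint and apply (O2). This partitions $\operatorname{dom}f$ into countably many cells on which $f$ is analytic. Cover each cell $M$ by countably many open balls $B_l$ in which $M$ is cut out by analytic equations and $f|_M$ extends analytically. The sets $M\cap B_l\setminus\bigcup_{j<l}B_j$ are analytic, so $f$ is PAP. Taking $f$ constant proves the remaining claim about sets.

(b) Write the relation as a countable union of definable relations. At each point, use the choice function (O3) of the first one whose domain contains the point.

(c) By (a), $U$ is a countable union of definable sets on which every given map is definable and lands in one stratum. Make these sets disjoint and apply (O2). ∎

### A.2 Proof of Lemma 2

We prove all parts together by induction on the type. At $\mathbb R$, part (d) is Lemma 1(a) and the rest is immediate. The unit type is trivial and products are componentwise. Consider $\sigma\to\tau$.

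*Part (a) and the second half of (d).* By (b) at $\sigma$, entries that contribute to $E\cdot x$ have compatible arguments, and hence compatible results. So $E\cdot x$ is empty or a clique. In $W$ it is c-analytic by (d) at $\sigma$.

The set $E\cdot x$ grows with $x$. By (c) at $\sigma$, we have $E\cdot\bigvee_i x_i=\bigcup_i E\cdot x_i$ for chains in $W$ and directed sets in $S$. By (a) at $\tau$, the map $\langle E\rangle$ is therefore monotone and continuous.

Now take a family $E\subseteq U\times C_{\sigma\to\tau}$ as in (d), a PAP map $h:V\to U$, and a plot $\psi:V\to W_\sigma$. The set
$$\{(w,b):b\in E_{h(w)}\cdot\psi(w)\}$$
is c-analytic, by (d) at $\sigma$ and the closure properties. Its projection to $V$ is c-analytic too. By (d) at $\tau$, the map $w\mapsto\langle E_{h(w)}\rangle(\psi(w))$ is a partial plot. With $U$ a point, this shows that c-analytic cliques denote members of $W_{\sigma\to\tau}$. For general $U$ it is the second half of (d).

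Since $E\cdot x=\bigcup_{k\in E}\{k\}\cdot x$, part (a) at $\tau$ shows that $\langle E\rangle$ is the pointwise supremum of the $\langle k\rangle$.

*Equivalence (1).* If $\langle k\rangle\le f$, each entry satisfies $\langle b\rangle\le\langle k\rangle\langle a\rangle\le f\langle a\rangle$. Conversely, assume these inequalities. Whenever $\langle a\rangle\le x$ we get $\langle b\rangle\le f(x)$, so $\langle k\rangle(x)\le f(x)$ by (a) at $\tau$.

*Part (b).* The empty list lies in $K(f)$. Let $a\mapsto b$ and $a'\mapsto b'$ be entries of members of $K(f)$, with $a\sim a'$. Put $x=\langle\{a,a'\}\rangle$. By (1), both $b$ and $b'$ lie in $K(f(x))$, so $b\sim b'$.

*Part (c).* This follows from (1) and (c) at $\tau$, because suprema are pointwise and a table has finitely many entries.

*First half of (d).* The map $a\mapsto\langle a\rangle$ is a plot at $\sigma$, so $(u,a)\mapsto\phi(u)\langle a\rangle$ is a partial plot. By (d) at $\tau$, the condition $\langle b\rangle\le\phi(u)\langle a\rangle$ is c-analytic in $(u,a,b)$. On each shape, (1) is a finite conjunction of such conditions.

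*Part (e).* By (b) and (1), $K(f)$ is closed under concatenation, so its denotations form a directed set. By continuity and the induction hypothesis, $f(x)$ is the supremum of the $\langle b\rangle$ with $\langle b\rangle\le f\langle a\rangle$ for some $a\in K(x)$. For each such pair, $[a\mapsto b]\in K(f)$. ∎

### A.3 Proof of Lemma 3

Induction on types gives (a). The same induction shows that $\{x:x\prec_\rho y\}$ is closed under suprema of ω-chains.

Part (b) is by induction on terms. Variables, pairs, projections, abstraction and application follow from the definition. Related guards have equal primals, so conditionals take the same branch. For recursion, let $f_n$ and $g_n$ be the approximants in the two interpretations. The nowhere-defined function is related to everything, so inductively $f_n\prec_\rho g_n$. Hence $f_n\prec_\rho\bigvee_jg_j$ for all $n$, and so $\bigvee_nf_n\prec_\rho\bigvee_jg_j$.

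For (c), injectivity ensures that each $\rho k$ is a table. We use induction on types, and only function types need an argument.

Suppose $\langle E\rangle\prec_\rho g$, and let $a\mapsto b$ be an entry of $k\in E$. By induction $\langle a\rangle\prec_\rho\langle\rho a\rangle$, so
$$\langle b\rangle\le\langle E\rangle\langle a\rangle\prec_\rho g\langle\rho a\rangle.$$
By (a) and induction, $\langle\rho b\rangle\le g\langle\rho a\rangle$. Now (1) gives $\langle\rho k\rangle\le g$.

Conversely, suppose $\langle\rho k\rangle\le g$ for all $k\in E$. Let $x\prec_\rho y$ with $E\cdot x$ nonempty. Each $b\in E\cdot x$ comes from an entry $a\mapsto b$ with $\langle a\rangle\le x$. By (a) and induction, $\langle\rho a\rangle\le y$, and therefore $\langle\rho b\rangle\le g(y)$. The induction hypothesis for the clique $E\cdot x$ gives $\langle E\rangle(x)\prec_\rho g(y)$. ∎

### A.4 Existence of rules: proof of Theorem 4

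For a set $J$ of coordinates, let $\pi_J$ be the projection onto them. Call a cell $M$ *regular* if, for every $J$, the image $\pi_J(M)$ is an analytic submanifold and $\pi_J:M\to\pi_J(M)$ is a submersion.

**Step 1: every definable set has a finite partition into regular cells.** We use induction on dimension. By (O2), it suffices to treat a cell $M$, say of dimension $r$.

Let $r_J$ be the maximal rank of $\pi_J|_M$. By analyticity, the set where some $\pi_J$ has smaller rank is closed in $M$ and has dimension less than $r$. It is also definable. Let $M'$ be its complement. By the rank theorem, $\dim\pi_J(M')=r_J$.

Partition each $\pi_J(M')$ into cells. Then partition $M'$ into cells that respect the preimages of all of these. A resulting cell of dimension $r$ is open in $M'$. Each $\pi_J$ maps it with rank $r_J$ into a single cell of dimension at most $r_J$, and so is a submersion onto an open subset of that cell. These cells are therefore regular. The remainder of $M$ has dimension less than $r$, and the induction hypothesis applies.

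**Step 2: the stratification.** Since $K(c)$ is c-analytic, Step 1 partitions it into a finite or infinite sequence of regular cells $M_1,M_2,\dots$, each of constant shape and equality pattern.

Fix $n$. Let $m\le n$, let $J$ be a set of coordinates of $M_m$, and let $\theta$ be a map from $J$ to the coordinates of $M_n$. Define
$$p_\theta(k')=(k'_{\theta(j)})_{j\in J},\qquad Z_{m,J,\theta}=\{k'\in M_n:p_\theta(k')\in\pi_J(M_m)\}.$$
These are finitely many definable subsets of $M_n$. By (O2), partition $M_n$ into finitely many cells $N$, each contained in or disjoint from each of them. Doing this for every $n$ stratifies $K(c)$.

Let $T$ be the union of the tangent bundles $TN$ of all the strata. It is a nonempty c-analytic set of tables with dual atoms.

**Step 3: $T$ is a clique.** Take two members of $T$. Since $N\subseteq M_n$ implies $TN\subseteq TM_n$, we may name them so that
$$(k,v)\in TM_m,\qquad(k',v')\in TN,\qquad N\subseteq M_n,\qquad m\le n.$$
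We will find two members of $K(c)$ with the same joint equality pattern.

Let $J$ be the set of $j$ such that $k_j$ occurs among the atoms of $k'$, and choose $\theta$ with $k_j=k'_{\theta(j)}$ for $j\in J$. Then $p_\theta(k')=\pi_J(k)$. So $k'\in Z_{m,J,\theta}$, and hence $N\subseteq Z_{m,J,\theta}$. The linear map $p_\theta$ thus sends $N$ into the submanifold $\pi_J(M_m)$, and $p_\theta(v')$ is tangent to that submanifold at $\pi_J(k)$. By regularity there is $z\in T_kM_m$ with
$$z_j=v'_{\theta(j)}\qquad(j\in J).$$

Put $w=v-z$ and $I=\{j\in J:w_j=0\}$. Then $w\in T_kM_m$ and $\pi_I(w)=0$. By regularity again, the fibre of $\pi_I|_{M_m}$ through $k$ is a submanifold with tangent space $T_kM_m\cap\ker\pi_I$. Choose a smooth curve $k(t)$ in this fibre with $k(0)=k$ and initial velocity $w$.

We claim that, for all sufficiently small $t\ne0$ and all coordinates $j,l$,
$$k_j(t)=k'_l\iff(k_j,v_j)=(k'_l,v'_l).\tag{2}$$
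If $k_j\ne k'_l$, both sides are false for small $t$. If $k_j=k'_l$, then $j\in J$ and $k'_l=k'_{\theta(j)}$. The equality pattern is constant on $N$, so $v'_l=v'_{\theta(j)}=z_j$. The right side of (2) therefore says $w_j=0$. If $w_j=0$, then $j\in I$ and $k_j(t)=k_j$ for all $t$. If $w_j\ne0$, then $k_j(t)\ne k_j$ for small $t\ne0$. This proves (2).

The tables $k(t)$ and $(k,v)$ both have the equality pattern of $M_m$. The tables $k'$ and $(k',v')$ both have that of $M_n$. With (2), this shows that the pairs $(k(t),k')$ and $((k,v),(k',v'))$ have the same shapes and the same joint equality pattern. The first pair lies in the clique $K(c)$. Hence $(k,v)\sim(k',v')$.

**Step 4: the rule.** Let $d=\langle T\rangle$. By Lemma 2, $d\in W_{\mathcal D\tau}$, and it is a tangent rule by construction. It is finitary because it denotes a c-analytic clique. For $(k,v)\in T$, the map $\pi$ is injective on the atoms of $(k,v)$, and $\langle\pi(k,v)\rangle=\langle k\rangle\le c$. Lemma 3(c) gives $d\prec_\pi c$, so $d$ is faithful. ∎

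### A.5 Correctness: proofs of Theorem 5 and Corollary 6

Let $c=(c_1,\dots,c_p)$ be the constants of $e$, and let $d=(d_1,\dots,d_p)$ be their rules. Choose $s_i$ with $c_i\prec s_i\prec c_i$. Replace the constants of $e$ by variables, and let $G$, $G^S$ and $G^{\mathcal D}$ be the denotations of the resulting term in $W$, $S$ and $W^{\mathcal D}$. Thus $[\![e]\!]=G(c)$ and $[\![\mathcal De]\!]=G^{\mathcal D}(d)$.

By Lemma 3(b), $G(c)\prec G^S(s)\prec G(c)$, so $[\![e]\!]$ is finitary. The same lemma proves the claims about faithfulness and totality.

**Every finite piece of output has a finite certificate.** Define
$$R=\{(b,k):k\in K(c_1)\times\dots\times K(c_p)\ \text{ and }\ \langle b\rangle\le G\langle k\rangle\}.$$
This set is c-analytic by Lemma 2(d), since $k\mapsto G\langle k\rangle$ is a partial plot. By monotonicity its domain is contained in $K(G(c))$.

Conversely, let $\langle b\rangle\le G(c)$. Lemma 3(a,c) gives $\langle b\rangle\le G^S(s)$ in $S$. By continuity of $G^S$ and Lemma 2(c,e), there is a tuple of tables $k$ with $\langle k\rangle\le s$ and $\langle b\rangle\le G^S\langle k\rangle$ in $S$. We have $s\prec c$, and $G^S\langle k\rangle\prec G\langle k\rangle$ by Lemma 3(b,c). Lemma 3(a,c) now gives $\langle k\rangle\le c$ and $\langle b\rangle\le G\langle k\rangle$ in $W$. So the domain of $R$ is exactly $K(G(c))$.

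**Differentiating the certificate.** By Lemma 1(b), $R$ has a PAP choice function $b\mapsto k(b)=(k^1(b),\dots,k^p(b))$. By Lemma 1(c) and (O2), stratify $K(G(c))$ so that on each stratum $N$:

- the tuple $z(b)=(b,k(b))$ is analytic, with constant shape and equality pattern;
- each $k^i$ maps $N$ into one stratum $M^i$ of the stratification witnessing that $d_i$ is a tangent rule.

Fix $(b,v)\in TN$, and put $z=z(b)$ and $\dot z=D(z|_N)(b)v$. Define $\rho(z_j)=(z_j,\dot z_j)$, and $\rho(r)=(r,0)$ for every other real $r$. This is well defined because the equality pattern is constant on $N$. The function $\rho$ preserves primals, so it is injective.

Each $\rho k^i(b)$ lies in $TM^i$, so $\langle\rho k^i(b)\rangle\le d_i$. Lemma 3(c) gives $\langle k(b)\rangle\prec_\rho d$, and Lemma 3(b) gives
$$\langle b\rangle\le G\langle k(b)\rangle\prec_\rho G^{\mathcal D}(d).$$
In particular $G^{\mathcal D}(d)\ne\bot$. By Lemma 3(a,c), $\langle(b,v)\rangle=\langle\rho b\rangle\le G^{\mathcal D}(d)$. This proves Theorem 5. ∎

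For Corollary 6(b), the map $\kappa(u)=[\gamma(u)\mapsto f(\gamma(u))]$ is PAP from $U$ to $K(f)$. Apply Lemma 1(c) to $\kappa$ and the stratification from Theorem 5. For $(u,w)\in TN$, the table $(\kappa(u),D(\kappa|_N)(u)w)$ is tangent to a stratum of $K(f)$, so its denotation lies below $f_{\mathcal D}$. By (1), this is the stated equation.

Part (a) is the case where $\gamma$ is the identity of $\operatorname{dom}f$; its last sentence holds because strata of dimension $n$ are open. Part (c) restates faithfulness and totality at a first-order type. ∎

### A.6 Necessity of tangent rules: proof of Proposition 7

Fix the shape of some table in $K(c)$, and say it has $n$ atoms. Define $t:\mathbb R^n\times\tau\to1$ by the clique of all $[(k,k)\mapsto*]$, where $k$ is a table of this shape and its first occurrence is read as a vector. Thus $t(k,x)$ halts iff $k$ is a table and $\langle k\rangle\le x$.

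Define $t_{\mathcal D}$ in the same way, using those dual tables $(k,v)$ of this shape that have the same equality pattern as $k$. Both cliques are c-analytic. So $t$ is finitary, and $t_{\mathcal D}\prec_\pi t$ by Lemma 3(c).

To see that $t_{\mathcal D}$ is a tangent rule, take any stratification of $K(t)$. A tangent vector at $\kappa\in K(t)$ has the form $\rho\kappa$ for a primal-preserving function $\rho$. Every entry $(k,a)\mapsto*$ of $\kappa$ satisfies
$$\langle k\rangle\le\langle a\rangle\prec_\rho\langle\rho a\rangle.$$
Hence $\langle\rho k\rangle\le\langle\rho a\rangle$, so $t_{\mathcal D}(\rho k,\langle\rho a\rangle)$ halts. By (1), $\langle\rho\kappa\rangle\le t_{\mathcal D}$.

The domain of the program $\lambda k.\,t(k,c):\mathbb R^n\to\mathbb R^0$ is the part of $K(c)$ with the chosen shape. Its translation halts at $(k,v)$ only if $\langle(k,v)\rangle\le d$. By hypothesis it halts on all tangent vectors of some stratification of that domain. Refining by equality pattern and combining the countably many shapes proves the claim. ∎

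### A.7 The parallel conditional: proof of Proposition 8

Write $\bar x$ for the thunk returning $x$, and $\Omega$ for the nowhere-defined function $\mu f.\lambda x.f\,x$. Consider
$$e_1=\lambda x.\,\mathtt{pif}(\bar1,\bar x,\Omega),\qquad e_0=\lambda x.\,\mathtt{pif}(\bar0,\Omega,\bar x),\qquad e_*=\lambda(x,y).\,\mathtt{pif}(\Omega,\bar x,\bar y).$$
The first two denote the identity, and the third halts on the diagonal.

Let $d$ be the translation of $\mathtt{pif}$. Let $b_1,b_0$ be the translations of $\bar1,\bar0$, and let $p,q$ be the thunks returning $(x,v)$ and $(x,0)$. By hypothesis $d(b_1,p,\Omega)$, $d(\Omega,p,q)$ and $d(b_0,\Omega,q)$ are all defined. Since $d$ is monotone and its results are discretely ordered,
$$d(b_1,p,\Omega)=d(b_1,p,q)=d(\Omega,p,q)=d(b_0,p,q)=d(b_0,\Omega,q).$$
Thus $[\![\mathcal De_1]\!](x,v)=[\![\mathcal De_0]\!](x,0)$ for all $v$. ∎

### A.8 A primitive with no correct rule: proof of Proposition 9

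**A family of entire functions.** Enumerate the rationals in $(0,1)$ without repetition as $q_0,q_1,\dots$. Let $P_n(u)=\prod_{j<n}(u-q_j)^2$ and $\varepsilon_n=3^{-n^2}$. For $\alpha\in\{0,1\}^{\mathbb N}$, define the entire functions
$$h_\alpha(u)=\sum_n\alpha_n\varepsilon_n(u-q_n)^2P_n(u),\qquad a_\alpha(u)=\sum_n\alpha_n\varepsilon_n(u-q_n)P_n(u).$$
Counting zeros of the terms at $q_n$ gives:

**(i)** $h_\alpha(q_n)$ is rational. Both $h_\alpha(q_n)$ and $h'_\alpha(q_n)$ depend only on $\alpha_0,\dots,\alpha_{n-1}$. The number $a'_\alpha(q_n)$ depends only on $\alpha_0,\dots,\alpha_n$, and it changes when $\alpha_n$ is flipped.

Suppose $\alpha$ and $\beta$ first differ at $n$. On $[0,1]$ we have $0\le P_{m+1}\le P_{n+1}$ for $m>n$. Also $\sum_{m>n}\varepsilon_m\le\varepsilon_n/2$. Hence $|h_\alpha-h_\beta|\ge\varepsilon_nP_{n+1}/2$ on $[0,1]$, so the two functions can agree there only at $q_0,\dots,q_n$. At those points, all terms of $a_\alpha$ and $a_\beta$ with index at least $n$ vanish. Thus:

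**(ii)** For $\alpha\ne\beta$, the functions $h_\alpha$ and $h_\beta$ agree at only finitely many points of $(0,1)$, and $a_\alpha=a_\beta$ at those points.

**The primitive.** Say that $f\in W_{\mathbb R\to\mathbb R}$ *names* $\alpha$ if $f=h_\alpha$ on a nonempty open subinterval of $(0,1)$. Define
$$F(f,g,u,y)=a_\alpha(u)\quad\text{if }u\in(0,1),\ y=h_\alpha(u),\text{ and }f\text{ or }g\text{ names }\alpha.$$
The result is $\bot$ if there is no such $\alpha$. By (ii), $F$ is well defined, and it is clearly monotone.

An uncountable c-analytic subset of $\mathbb R$ contains an interval, by Lemma 1(a) and (O2). So if the supremum of an ω-chain names $\alpha$, some member of the chain does. Hence $F$ is ω-continuous.

Next, let $w\mapsto f_w$ be a plot. The set $\{(w,x,f_w(x)):f_w(x)\ne\bot\}$ is an increasing union of definable sets $\Gamma_n$. By the same observation, $f_w$ names $\alpha$ iff, for some $n$ and some nonempty open interval $I\subseteq(0,1)$ with rational endpoints,
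$$\operatorname{graph}(h_\alpha|_I)\subseteq(\Gamma_n)_w.\tag{3}$$
For fixed $\alpha,n,I$ this is a definable condition on $w$. So for each $\alpha$, the set of $w$ such that $f_w$ names $\alpha$ is c-analytic.

We claim that the plot names only countably many $\alpha$. Fix $n$ and $I$. By (O4) there is a bound $B$ such that, whenever $(\Gamma_n)_w$ and $(\Gamma_n)_{w'}$ agree at only finitely many points of $I$, they agree at no more than $B$. By (ii), an $\alpha$ that satisfies (3) for some $w$ is then determined by the values of $h_\alpha$ at $B+1$ fixed rationals in $I$. These values are rational by (i), which proves the claim.

It follows that the composite of $F$ with any plot has a graph that is a countable union of c-analytic sets. By Lemma 1(a), the composite is a partial plot. Hence $F$ is ωPAP.

**Defeating a given rule.** Let $d$ be any ωPAP translation of $F$. Let $H_\beta(x,v)=(h_\beta(x),h'_\beta(x)v)$ be the usual rule for $h_\beta$. We choose $\alpha$ one bit at a time. By (i), the bits before $n$ determine
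$$p_n=\big((q_n,1),\ (h_\alpha(q_n),h'_\alpha(q_n))\big).$$
Call $z\in\mathbb R^2$ *confirmed* at stage $n$ if, for some $\beta$,
$$d(H_\beta,\Omega,p_n)=z=d(\Omega,H_\beta,p_n).$$
At most one value is confirmed. Indeed, if $\beta$ confirms $z$ and $\beta'$ confirms $z'$, monotonicity gives $z=d(H_\beta,H_{\beta'},p_n)=z'$. By (i), we can therefore choose $\alpha_n$ so that $(a_\alpha(q_n),a'_\alpha(q_n))$ is not confirmed.

For the resulting $\alpha$, take
$$e=\lambda u.\,\big(F(h_\alpha,\Omega,u,h_\alpha u),\ F(\Omega,h_\alpha,u,h_\alpha u)\big).$$
This program denotes $(a_\alpha,a_\alpha)$ on $(0,1)$. If $\mathcal De$ halted with the correct result at $(q_n,1)$, then $\beta=\alpha$ would confirm $(a_\alpha(q_n),a'_\alpha(q_n))$, contrary to our choice.

So the set of $u\in(0,1)$ at which $\mathcal De$ halts correctly on $(u,1)$ contains no rational, and hence no interval. This set is c-analytic, because $[\![\mathcal De]\!]$ is a partial PAP function. It is therefore countable. ∎
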